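# A Sharp Condition for the Reduction to Switching Times in a Class of Control Problems with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Control-affine problems with a fixed horizon, a polyhedral control set, and any number of inputs and first-order state constraints are considered. The extremals studied have finitely many bang and boundary arcs, no singular arcs, simple nontangential junctions, regular terminal constraints and strictly complementary multipliers. Each of them is assigned an isoperimetric constant $\kappa$, which compares Lie brackets of the control fields with the multipliers. If $\kappa<1$, the extremal is strongly locally optimal if and only if its switching times are locally optimal; no second-order hypothesis on the switching times is needed. If $\kappa>1$, it is not locally optimal. The inequality $\kappa<1$ always holds for a scalar state constraint. For two inputs and two constraints an explicit test is given.

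**Keywords:** optimal control; state constraints; sufficient optimality conditions; switching times; isoperimetric inequality

## 1. Introduction

Problems affine in the control are often solved in two stages. A sequence of bang and boundary arcs is chosen, and then the switching times are optimized. If the result violates the minimum principle, new arcs are inserted. For one input and one state constraint, Korytowski and Szymkat [1] made this step constructive: when their conditions fail, one or two spikes lower the cost, and an algorithm such as that of [2] can proceed. The converse question remains. If the minimum principle holds strictly and the switching times cannot be improved, is the control locally optimal among all controls?

Without state constraints the answer is positive for simple switchings, under a second-order condition on the switching times [3,4]. A test of the same kind for state-constrained problems was proposed in [5]. Sufficiency theorems are known for a single input [6–8] and for commuting control operators [9]. They do not cover noncommuting inputs acting under several constraints.

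We answer the question for any number of inputs and first-order constraints, in the class of nonsingular, nondegenerate extremals defined below and in Section 3. The answer depends on what happens when the coordinated spikes of [1] are brought so close together that their distances are comparable with their widths. Such a cluster of spikes traces a closed curve. It pays a weighted length, set by the multipliers, and earns an area, set by the Lie brackets. Let $\kappa$ be the supremum of the ratio of area to length.

The main result, Theorem 1, says that clusters are the only obstruction. If $\kappa<1$, every nearby admissible trajectory costs at least as much as one obtained by moving the switching times. If $\kappa>1$, a cluster lowers the cost. Theorems 2 and 3 show that $\kappa<1$ is automatic for one constraint, and give an explicit test for two inputs and two constraints. The borderline case $\kappa=1$ is left open.

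Consider the system

$$\dot x=f(x,u)=a(x)+B(x)u,\quad t\in[0,T],\quad x(0)=x_0,\quad x(t)\in R^n. \tag{1}$$

Controls are measurable functions with values in a bounded polytope $U=\{v\in R^m: c_i(v)\ge0,\ i\in I\}$, where the $c_i$ are affine. A control is *admissible* if

$$h_j(x(t))\ge0,\quad t\in[0,T],\quad j\in J, \tag{2}$$

and $e(x(T))=0$. The vector constraint $e$ may be absent. The cost is $Q(u)=q(x(T))$. The functions $a,B,h_j$ are of class $C^2$, and $q,e$ are of class $C^1$. All trajectories are assumed to stay in a fixed ball, which is no restriction for local statements. An admissible control is *strongly locally optimal* if it minimizes $Q$ among the admissible controls whose trajectories are uniformly close to its own.

The sets $I,J$ are finite and disjoint, and $i,j,l$ denote elements of $I$, $J$, $I\cup J$, respectively. Put $c_i(x,v)=c_i(v)$ and $c_j(x,v)=\partial h_j(x)^{\mathsf T}f(x,v)$. Let $d_l(x)$ be the gradient of $c_l(x,v)$ in $v$.

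We adapt the notion of verifiability from [1]. An admissible control $\hat u$ with trajectory $\hat x$ is *verifiable* if there are times $0=t_0<\dots<t_{N+1}=T$ and $m$-element sets $A_0,\dots,A_N\subset I\cup J$, called *bases*, satisfying (i)–(iv) below. At the ends of the $k$th *arc* $[t_k,t_{k+1}]$, values and derivatives are one-sided.

(i) At each *junction* $t_k$, $1\le k\le N$, one index $\alpha_k$ leaves the basis and another index $\beta_k$ enters it.

(ii) On the $k$th arc the vectors $d_l(\hat x)$, $l\in A_k$, are linearly independent, and $h_j(\hat x)=0$ for $j\in A_k$. Moreover $\hat u=w_k(\hat x)$, where $v=w_k(x)$ solves $c_l(x,v)=0$, $l\in A_k$.

(iii) On the $k$th arc $c_i(\hat u)>0$ for $i\notin A_k$. Also $h_j(\hat x)>0$ for $j\notin A_k$, except for a simple zero at $t_k$ if $j=\alpha_k$, and at $t_{k+1}$ if $j=\beta_{k+1}$.

The times $t_k$ with $\beta_k\in I$ are the *switching times*. They form a vector $\hat\tau$. For $\tau$ near $\hat\tau$, define $u^\tau$ and $x^\tau$ by using the feedback $w_k$ on $[\tau_k,\tau_{k+1}[$. Here $\tau_0=0$, $\tau_{N+1}=T$, and for $\beta_k\in J$ the time $\tau_k$ is the moment near $t_k$ at which $h_{\beta_k}$ reaches zero. By (ii), (iii) and the implicit function theorem, $u^\tau$ takes values in $U$, $x^\tau$ satisfies (2), and all junction times and $x^\tau(T)$ are $C^1$ functions of $\tau$.

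(iv) The derivative of $\tau\mapsto e(x^\tau(T))$ at $\hat\tau$ is surjective.

The *induced problem* is the finite-dimensional problem of minimizing $Q(u^\tau)$ subject to $e(x^\tau(T))=0$.

Unless stated otherwise, $C$ denotes positive constants depending only on the problem, on $\hat u$ and on its multipliers. Indices of sequences are suppressed, and estimates for sequences hold from some term on.

## 2. The Trajectory Increment

We use the bracket $[X,X']=X_xX'-X'_xX$ and define a matrix $b(x,v)$ by $b(x,v)y=[f(\cdot,v),By](x)$, $y\in R^m$. For two controls $u,\bar u$ with trajectories $x,\bar x$, put

$$x^\circ=\tfrac12(x+\bar x),\quad u^\circ=\tfrac12(u+\bar u),\quad y(t)=\int_0^t(u-\bar u),\quad z=x-\bar x-B(x^\circ)y .$$

Let also $p_i=d_i^{\mathsf T}y$ and $p_j=h_j(x)-h_j(\bar x)$. Then

$$p_j=G_j^{\mathsf T}\big(B(x^\circ)y+z\big),\qquad G_j=\int_0^1\partial h_j(\bar x+\theta(x-\bar x))\,d\theta, \tag{3}$$

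and $G_j$ is Lipschitz in $t$, uniformly in the controls.

**Lemma 1.** *For almost every $t$,*

$$\dot z=f_x(x^\circ,u^\circ)z+b(x^\circ,u^\circ)y+O\big(|x-\bar x|(|y|+|z|)\big). \tag{4}$$

*Moreover,*

$$|\dot z|\le C(|y|+|z|),\qquad |z(t)|\le C\int_0^t|y|,\qquad \|y\|_\infty^2\le C\|y\|_1 . \tag{5}$$

**Proof.** Expansion at $x^\circ$ gives

$$\dot x-\dot{\bar x}=B(x^\circ)\dot y+f_x(x^\circ,u^\circ)(x-\bar x)+O(|x-\bar x|^2),\qquad \dot x^\circ=f(x^\circ,u^\circ)+O(|x-\bar x|).$$

Subtracting the derivative of $B(x^\circ)y$ yields (4). The first two estimates in (5) follow from (4) and Gronwall's inequality. The third holds because $y(0)=0$ and $|\dot y|\le\operatorname{diam}U$. □

## 3. The Adjoint Function and the Cost Increment

A verifiable control $\hat u$ is a *strict extremal* if it satisfies the minimum principle with strict complementarity, in the following sense. There are a vector $\nu$, numbers $\gamma_j>0$ for $j\in A_N$, a Lipschitz function $\psi$, and functions $\lambda_l$ continuous on every arc, such that along $\hat x,\hat u$

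$$\dot\psi=-f_x^{\mathsf T}\psi+\sum_j\lambda_j\partial h_j,\qquad \psi(T)=\partial\tilde q-\sum_{j\in A_N}\gamma_j\partial h_j,\qquad \varphi:=B^{\mathsf T}\psi=\sum_i\lambda_id_i, \tag{6}$$

where $\tilde q=q+\nu^{\mathsf T}e$. On the $k$th arc we require $\lambda_l=0$ for $l\notin A_k$ and $\lambda_l>0$ for $l\in A_k$. The only exceptions are that $\lambda_i$, $i\in I$, has a simple zero at $t_k$ if $i=\beta_k$, and at $t_{k+1}$ if $i=\alpha_{k+1}$.

From now on $\hat u$ is a strict extremal. The $\lambda_i$ are of class $C^1$ on every arc, and differentiation of $\varphi$ gives

$$\Lambda:=\sum_j\lambda_jd_j-\sum_i\dot\lambda_id_i=b(\hat x,\hat u)^{\mathsf T}\psi . \tag{7}$$

Define a skew-symmetric form on $R^m$ by

$$\omega_t(v,v')=\psi(t)^{\mathsf T}[Bv,Bv'](\hat x(t)).$$

We shall compare an arbitrary control $u$ with $\bar u=u^\tau$. Let $\vartheta$ be the piecewise affine map of $[0,T]$ onto itself with $\vartheta(\tau_k)=t_k$ for all $k$. Write $\bar\psi,\bar\varphi,\bar\lambda_l$ for the compositions of $\psi,\varphi,\lambda_l$ with $\vartheta$, and put

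$$\Gamma=\int_0^T\Big(\sum_i\bar\lambda_ic_i(u)+\sum_j\bar\lambda_jh_j(x)\Big)dt+\sum_{j\in A_N}\gamma_jh_j(x(T)),\qquad \Omega=\frac12\int_0^T\omega_t(y,\dot y)\,dt .$$

All terms of $\Gamma$ are nonnegative if $x$ satisfies (2).

**Lemma 2.** *Along any sequence of pairs $(u,\tau)$ with $\tau\to\hat\tau$ and $\|y\|_\infty\to0$,*

$$\tilde q(x(T))-\tilde q(\bar x(T))=\Gamma-\Omega+o\big(\|y\|_1+|y(T)|\big). \tag{8}$$

**Proof.** The functions $\dot\vartheta-1$, $x^\circ-\hat x\circ\vartheta$ and $\bar u-\hat u\circ\vartheta$ tend to zero uniformly. Hence $\bar\psi,\bar\varphi,\bar\lambda_l$ satisfy (6) and (7) along $(x^\circ,\bar u)$ with uniformly small errors. Together with (4) this gives

$$\begin{aligned}\frac{d}{dt}(\bar\psi^{\mathsf T}z+\bar\varphi^{\mathsf T}y)={}&\bar\varphi^{\mathsf T}\dot y+\sum_j\bar\lambda_j\partial h_j(x^\circ)^{\mathsf T}(x-\bar x)+\bar\psi^{\mathsf T}\big(b(x^\circ,u^\circ)-b(x^\circ,\bar u)\big)y\\&+\bar\psi^{\mathsf T}\big(f_x(x^\circ,u^\circ)-f_x(x^\circ,\bar u)\big)z+o(|y|+|z|).\end{aligned}$$

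Since $\bar\lambda_ic_i(\bar u)=\bar\lambda_jh_j(\bar x)=0$, the first two terms give the integrand of $\Gamma$, up to $o(|y|+|z|)$. Since $u^\circ-\bar u=\dot y/2$, the third term equals $-\frac12\omega_t(y,\dot y)+o(|y|)$. The fourth is bilinear in $\dot y$ and $z$, with uniformly Lipschitz coefficients. By (5) and integration by parts, its integral is $O(\|y\|_\infty\|y\|_1)$. Finally, by the terminal condition in (6), the value of $\bar\psi^{\mathsf T}z+\bar\varphi^{\mathsf T}y$ at $T$ is

$$\tilde q(x(T))-\tilde q(\bar x(T))-\sum_{j\in A_N}\gamma_jh_j(x(T))+o(|y(T)|+|z(T)|).\qquad\square$$

Put $F(\tau)=\tilde q(x^\tau(T))$, and apply Lemma 2 to $u=u^\tau$, $\bar u=\hat u$, with $\varepsilon=|\tau-\hat\tau|$. Then $\|\dot y\|_1=O(\varepsilon)$, so $\Omega=O(\varepsilon^2)$. The integrand of $\Gamma$ vanishes except between $t_k$ and $\tau_k$, where it is $O(\varepsilon)$. Thus $\Gamma=O(\varepsilon^2)$, and

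$$\partial F(\hat\tau)=0. \tag{9}$$

## 4. Clusters of Spikes and the Necessary Optimality Condition

Fix $t\in\,]0,T[$. Let $v^\pm=\hat u(t\pm)$, let $A^\pm$ be the bases on the two sides of $t$, and let $P=A^-\cap A^+\cap I$. The vectors $d_l$ are taken at $\hat x(t)$. In expressions containing a real variable $s$, the symbol $\pm$ is the sign of $s$.

A *cluster at $t$* is a compactly supported Lipschitz function $Y:R\to R^m$ such that, for almost every $s$,

$$v^\pm+\dot Y(s)\in U,\qquad s\,c_j(\hat x(t),v^\pm)+d_j^{\mathsf T}Y(s)\ge0\quad\text{for } j\in A^-\cup A^+ . \tag{10}$$

If $Y$ is piecewise linear, $\dot Y$ is a finite train of spikes with zero integral. Define the *weighted length* and the *area* of a cluster by

$$L_t(Y)=\int\Lambda(t\pm)^{\mathsf T}Y\,ds,\qquad W_t(Y)=\frac12\int\omega_t(Y,\dot Y)\,ds .$$

By (10), $d_j^{\mathsf T}Y\ge0$ on each half-line where $j$ is basic, and $d_i^{\mathsf T}Y$ is nondecreasing on each half-line where $i$ is basic. In particular $d_i^{\mathsf T}Y=0$ for $i\in P$. The signs of the multipliers therefore give

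$$L_t(Y)=\int\sum_{l\in A^\pm\setminus P}\mu_l^\pm|d_l^{\mathsf T}Y|\,ds,\qquad \mu_j^\pm=\lambda_j(t\pm),\quad \mu_i^\pm=|\dot\lambda_i(t\pm)|. \tag{11}$$

The weights occurring in (11) are at least $1/C$. Hence $|W_t(Y)|\le C\|Y\|_1\le C^2L_t(Y)$.

Let $\kappa(t)$ be the least nonnegative number such that $W_t(Y)\le\kappa(t)L_t(Y)$ for all clusters at $t$. The *isoperimetric constant* of the extremal is

$$\kappa=\sup_{0<t<T}\kappa(t)<\infty .$$

**Lemma 3.** *If $\kappa>1$, there are admissible piecewise continuous controls, arbitrarily close to $\hat u$ in $L^1$, with cost less than $Q(\hat u)$.*

**Proof.** Take a time $t^*$ and a cluster $Y$ at $t^*$ with $W_{t^*}(Y)>L_{t^*}(Y)$. Put $A=A^-\cup A^+$. Replace $Y$ by its piecewise linear interpolant on a fine grid containing $0$, multiplied by a number slightly less than one. This preserves (10) and the strict inequality. It also makes $c_i(v^\pm+\dot Y)$ bounded away from zero for $i\notin A$. Let $Y$ vanish outside $[-R,R]$. Constants in this proof may depend on $Y$.

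Let $M(x)$ be the linear map of $R^{1+m}$ which sends $\theta(1,v)$ to $(\theta c_l(x,v))_{l\in A}$, with the component $\theta$ appended if $t^*$ is not a junction. It is invertible near $\hat x(t^*)$ by (ii), and because $c_{\beta_k}(\hat x(t_k),v^-)\ne0$ at a junction.

Let $|\tau-\hat\tau|\le\varepsilon$. Put $\bar t=\tau_k$ if $t^*=t_k$, and $\bar t=t^*$ otherwise. For $|s|\le R\varepsilon$ consider the system

$$\frac{dt}{ds}=\theta,\qquad \frac{dx}{ds}=\theta f(x,v),\qquad \theta(1,v)=M(x)^{-1}M(\hat x(t^*))\big(1,v^\pm+\dot Y(s/\varepsilon)\big). \tag{12}$$

With $Y$ replaced by zero, the solution passing through $(\bar t,x^\tau(\bar t))$ at $s=0$ is a reparametrized piece of $x^\tau$. Start the solution of (12) from the point of that piece with $s=-R\varepsilon$. Along it,

$$\theta=1+O(\varepsilon),\qquad v=v^\pm+\dot Y+O(\varepsilon),\qquad \theta c_l(x,v)=c_l(\hat x(t^*),v^\pm+\dot Y)\quad(l\in A).$$

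Therefore $v\in U$ for small $\varepsilon$, and

$$h_j(x)=s\,c_j(\hat x(t^*),v^\pm)+\varepsilon d_j^{\mathsf T}Y(s/\varepsilon)\ge0\quad(j\in A).$$

At $s=R\varepsilon$ we have $h_j=0$ for $j\in A^+$. Use $u^\tau$ before this window. After it, continue with the feedbacks $w_k$ and the remaining switching times of $\tau$. The resulting control $u^{\varepsilon,\tau}$ satisfies (2).

Compare $u=u^{\varepsilon,\tau}$ with $\bar u=u^\tau$. In the window $t(s)=\bar t+s+O(\varepsilon^2)$, so $y(t(s))-\varepsilon Y(s/\varepsilon)$ has total variation $O(\varepsilon^2)$. By (5) the two states differ by $O(\varepsilon^2)$ at the end of the window. The later junction times then differ by $O(\varepsilon^2)$, and the later variation of $y$ is $O(\varepsilon^2)$. Thus $\|y\|_1+|y(T)|=O(\varepsilon^2)$. As in the derivation of (9), the time after the window contributes $O(\varepsilon^4)$ to $\Gamma$ and $\Omega$.

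In the window $c_i(u)=0$ for $i\in P$. For $i\in A^\pm\setminus P$ we have $\bar\lambda_i=\dot\lambda_i(t^*\pm)s+o(\varepsilon)$. Integrating the corresponding terms by parts, we obtain

$$\Gamma=\varepsilon^2L_{t^*}(Y)+o(\varepsilon^2),\qquad \Omega=\varepsilon^2W_{t^*}(Y)+o(\varepsilon^2).$$

The difference $e(x(T))-e(x^\tau(T))$ is continuous in $\tau$ and uniformly $O(\varepsilon^2)$. By (iv) and Brouwer's theorem, $e(x(T))=0$ for some $\tau=\hat\tau+O(\varepsilon^2)$. For this $\tau$, (8) and (9) give

$$Q(u^{\varepsilon,\tau})=Q(\hat u)+\varepsilon^2\big(L_{t^*}(Y)-W_{t^*}(Y)\big)+o(\varepsilon^2)<Q(\hat u).\qquad\square$$

## 5. The Reduction to Switching Times

A competing control may oscillate arbitrarily fast and need not be close to $\hat u$ in $L^1$. We first choose switching times adapted to it. We then show that the remaining deviation decomposes into clusters, with a negligible error.

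**Lemma 4.** *For every sequence of admissible controls $u$ with $\|x-\hat x\|_\infty\to0$ there is a sequence $\tau\to\hat\tau$ such that, with $\bar u=u^\tau$,*

$$\Gamma\to0,\qquad \|y\|_1+|y(T)|\le C\Gamma . \tag{13}$$

**Proof.** Any weak* limit point $\tilde u$ of the controls takes values in $U$ and satisfies $B(\hat x)(\tilde u-\hat u)=0$. Hence $c_j(\hat x,\tilde u)=c_j(\hat x,\hat u)$, and $\sum_i\lambda_ic_i(\tilde u)=\varphi^{\mathsf T}(\tilde u-\hat u)=0$. So $c_l(\hat x,\tilde u)=0$ almost everywhere on the $k$th arc for all $l\in A_k$, which means $\tilde u=\hat u$. Thus $u\to\hat u$ weakly*.

Let $\tilde t_k$ be the midpoint of $[t_k,t_{k+1}]$. Choose the switching times successively from the equations

$$\int_0^{\tau_k}c_{\beta_k}(u^\tau)\,dt=\int_0^{\tilde t_k}c_{\beta_k}(u)\,dt\qquad(\beta_k\in I). \tag{14}$$

The left side is continuous in the earlier switching times. By (iii), its derivative in $\tau_k$ is at least $1/C$ near $t_k$. Since (14) holds for $u=\hat u$, $\tau=\hat\tau$, it has solutions $\tau\to\hat\tau$. Weak* convergence then gives $\Gamma\to0$. Note that (14) means $p_{\beta_k}(\tilde t_k)=0$.

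Let $[t',t'']$ be a maximal interval on which $i\in I$ is basic for $\bar u$. There $\dot p_i=c_i(u)\ge0$. The function $p_i$ vanishes at a point $\tilde t$, namely $\tilde t=0$ if $t'=0$, and $\tilde t=\tilde t_k$ if $t'=\tau_k$. Since $\lambda_i$ has at most simple zeros, and only at the ends of its interval,

$$\int_{t'}^{t''}|p_i|\,dt=\int_{t'}^{\tilde t}(t-t')c_i(u)\,dt+\int_{\tilde t}^{t''}(t''-t)c_i(u)\,dt\le C\Gamma .$$

If $t''=T$, then $\bar\lambda_i\ge1/C$ on $[\tilde t,T]$, and so $|p_i(T)|\le C\Gamma$. For a basic $j\in J$ we have $p_j=h_j(x)$, and the corresponding bounds follow from the definition of $\Gamma$.

By (3), (5) and (ii), on $[\tau_k,\tau_{k+1}]$

$$|y(t)|\le C\sum_{l\in A_k}|p_l(t)|+C\int_0^t|y| .$$

Gronwall's inequality now gives (13). □

**Lemma 5.** *For the sequences of Lemma 4, $\Omega\le\kappa\Gamma+o(\Gamma)$.*

**Proof.** If $\Gamma=0$, then $y=0$, so assume $\Gamma>0$. Put $\delta=\Gamma^{1/5}$ and $\rho=\Gamma^{4/5}$. By (5) and (13), $\|y\|_\infty\le C\sqrt\Gamma$ and $\|z\|_\infty\le C\Gamma$.

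*Step 1: cells.* Divide $[0,T]$ into an odd number of equal intervals, of length between $3\delta$ and $4\delta$. In each even-numbered interval choose a point, at distance at least $\delta$ from $\tau_1,\dots,\tau_N$, at which $|y|\le\|y\|_1/\delta$. These points cut $[0,T]$ into $O(1/\delta)$ cells of length $O(\delta)$. By (13), $|y|\le C\rho$ at both ends of every cell.

Fix a cell $E=[t',t'']$. Let $\bar t=\tau_k$ if $E$ contains a junction $\tau_k$, and let $\bar t$ be its midpoint otherwise. We shall construct a cluster at $\vartheta(\bar t)$. The symbols $v^\pm,A^\pm,P,d_l,\mu_l^\pm,\omega,L,W$ refer to that time, and $\pm$ is the sign of $t-\bar t$. Let $\Gamma_E$ and $\Omega_E$ be the parts of the integrals in $\Gamma$ and $\Omega$ taken over $E$. We denote by $\varepsilon$ a positive null sequence, independent of the cell, which tends to zero slowly enough for the estimates below to hold.

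Put $S=\sum_{i\in P}c_i(u)$. For $i\in P$ we have $\bar\lambda_i\ge\delta/C$ on $E$, whence $\int_ES\le C\rho$.

*Step 2: straightening.* On each side of $\bar t$ define $\eta(t)\in R^m$ by $d_l^{\mathsf T}\eta=\pi_l$, $l\in A^\pm$, where

$$\pi_j=p_j,\qquad \pi_i=\begin{cases}0,& i\in P,\\ p_i-p_i(t'),& i\in A^-\setminus A^+,\\ p_i-p_i(t''),& i\in A^+\setminus A^-.\end{cases}$$

For $i\in A^\pm\setminus P$, the integrals of $|\pi_i|$ and of $|t-\bar t|c_i(u)$ over the relevant side are equal, and $\bar\lambda_i=(\mu_i^\pm+o(1))|t-\bar t|$ there. Also $\bar\lambda_j=\mu_j^\pm+o(1)$. Consequently

$$\int_E\sum_{l\in A^\pm\setminus P}\mu_l^\pm|\pi_l|\,dt\le(1+\varepsilon)\Gamma_E,\qquad \int_E|\eta|\,dt\le C\Gamma_E . \tag{15}$$

Using (3), write $\eta=y+r_1+r_2$, where for basic indices

$$d_j^{\mathsf T}r_1=(B(x^\circ)^{\mathsf T}G_j-d_j)^{\mathsf T}y,\quad d_i^{\mathsf T}r_1=0,\qquad d_j^{\mathsf T}r_2=G_j^{\mathsf T}z,\quad d_i^{\mathsf T}r_2=\pi_i-p_i .$$

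On each side of $\bar t$ we then have

$$|r_1|\le\varepsilon|y|,\quad|\dot r_1|\le\varepsilon,\quad|r_2|\le C\rho,\quad|\dot r_2|\le C(S+|y|+|z|),\quad\int_E|\dot r_2|\le C\rho . \tag{16}$$

In particular,

$$|\eta-y|\le C\varepsilon\sqrt\Gamma,\qquad |v^\pm+\dot\eta-u|\le C(\varepsilon+S). \tag{17}$$

*Step 3: slowing down.* The curve $\eta$ need not satisfy (10). We repair this by running it more slowly, which does not change its area. Let $s_0=\sqrt{\varepsilon\Gamma}$ if $E$ contains a junction, and $s_0=0$ otherwise. With a large constant $C_1$, put

$$s(t)=\pm s_0+\int_{\bar t}^t\big(1+\sqrt\varepsilon+C_1S\big),\qquad Y(s(t))=\eta(t).$$

The constraints in (10) with indices in $A^\pm$ hold because $\dot\pi_i\ge0$ and $\pi_j\ge0$. For $i\notin A^\pm$, (iii) and (17) give

$$\dot s\,c_i(v^\pm+\dot\eta/\dot s)=(\dot s-1)c_i(v^\pm)+c_i(v^\pm+\dot\eta)\ge\frac{\sqrt\varepsilon+C_1S}{C}-C(\varepsilon+S)\ge0 .$$

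At a junction there may also be a state constraint $j$ which is basic only on the other side. Then $s\,c_j(\hat x(t_k),v^\pm)=\chi|s|$ with a constant $\chi>0$. By (3) and (17),

$$0\le h_j(\bar x)+p_j\le(\chi+\varepsilon)|t-\bar t|+d_j^{\mathsf T}\eta+C\varepsilon\sqrt\Gamma\le\chi|s|+d_j^{\mathsf T}Y .$$

So (10) holds wherever $Y$ has been defined.

*Step 4: closing the curve.* In a junction cell, define $Y$ on $[-s_0,s_0]$ so that it is continuous and $sv^\pm+Y(s)$ is affine. By (17) the jump of $\eta$ at $\bar t$ is $O(\varepsilon\sqrt\Gamma)$. The slope of this affine function is therefore $\frac12(v^-+v^+)+O(\sqrt\varepsilon)$. It belongs to $U$: the $c_i$ with $i\in P$ vanish on it, and all the others are positive at $\frac12(v^-+v^+)$. The state inequalities in (10) are affine in $s$ on this interval and hold at its ends, so they hold throughout.

Next extend $Y$ linearly to zero beyond $s(t')$ and $s(t'')$, over intervals of length $C_1\rho$. On these intervals $d_i^{\mathsf T}Y=0$ and $d_j^{\mathsf T}Y\ge0$ for basic indices. The other control constraints hold because $|\dot Y|\le C/C_1$. A nonbasic state constraint holds because $|s|\ge\delta$ and $|Y|\le C\rho$. Thus $Y$, extended by zero, is a cluster.

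*Step 5: summation.* The pieces added in Step 4 contribute $O(s_0\sqrt\Gamma+\rho^2)$ to $L(Y)$ and $W(Y)$. From (11), (15) and $\int_ES\le C\rho$,

$$L(Y)\le(1+C\sqrt\varepsilon)\Gamma_E+C(\rho+s_0)\sqrt\Gamma .$$

For the area we use the identity

$$\omega(\eta,\dot\eta)-\omega(y,\dot y)=\omega(\eta,\dot r_1+\dot r_2)+\omega(r_1,\dot y)+\omega(r_2,\dot y),$$

and integrate the last term by parts on each side of $\bar t$. By (15), (16) and the continuity of $\omega_t$,

$$|W(Y)-\Omega_E|\le C\varepsilon\Big(\Gamma_E+\int_E|y|\Big)+C(\rho+s_0)\sqrt\Gamma .$$

Now apply $W(Y)\le\kappa L(Y)$ and sum over the cells. At most $N$ cells have $s_0\ne0$, and $\rho\sqrt\Gamma/\delta=\Gamma^{11/10}$. Hence

$$\Omega\le\kappa\Gamma+C\sqrt\varepsilon\,\Gamma+C\Gamma^{11/10}.\qquad\square$$

**Theorem 1 (main result).** *Let $\hat u$ be a verifiable strict extremal with isoperimetric constant $\kappa$.*

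(i) *If $\kappa<1$, then $\hat u$ is strongly locally optimal if and only if $\hat\tau$ is a local minimizer of the induced problem. More precisely, there is a constant $C$ with the following property. For every neighbourhood $V$ of $\hat\tau$, every admissible $u$ with $\|x-\hat x\|_\infty$ sufficiently small satisfies*

$$Q(u)\ge Q(u^\tau)+\|x-x^\tau\|_1/C \tag{18}$$

*for some $\tau\in V$ such that $u^\tau$ is admissible.*

(ii) *If $\kappa>1$, then $\hat u$ is not locally optimal, even among the piecewise continuous controls close to it in $L^1$.*

**Proof.** Part (ii) is Lemma 3. For (i), take any sequence of admissible controls with $\|x-\hat x\|_\infty\to0$, and choose $\tau$ by Lemma 4. If $\Gamma=0$, then $u=u^\tau$ and (18) is trivial. Otherwise Lemmas 2, 4 and 5 give

$$Q(u)=\tilde q(x(T))\ge F(\tau)+(1-\kappa)\Gamma+o(\Gamma).$$

By (5) and (13), $\|x-x^\tau\|_1+|e(x^\tau(T))|\le C\Gamma$. By property (iv) of verifiability there is a $\tau'$ with $|\tau'-\tau|\le C\Gamma$ for which $u^{\tau'}$ is admissible. Since $F$ is of class $C^1$, (9) yields $F(\tau)=F(\tau')+o(\Gamma)=Q(u^{\tau'})+o(\Gamma)$. Also $\|x-x^{\tau'}\|_1\le C\Gamma$.

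Thus (18) holds with $\tau'$ from some term on, with a constant independent of the sequence, and $\tau'\to\hat\tau$. This proves the precise statement, and with it the "if" part. The "only if" part follows from the continuity of $\tau\mapsto x^\tau$. □

**Corollary 1.** *If $\kappa<1$ and the induced problem has quadratic growth at $\hat\tau$, then $Q(u)\ge Q(\hat u)+\|x-\hat x\|_\infty^2/C$ for all admissible $u$ with $\|x-\hat x\|_\infty$ sufficiently small.*

This follows from (18), because $\|x-x^\tau\|_\infty^2\le C\|x-x^\tau\|_1$ and $\|x^\tau-\hat x\|_\infty\le C|\tau-\hat\tau|$.

## 6. A Geometrical Interpretation and an Explicit Test

A crude finite test is always available. Let $y_l^\pm$ be the basis dual to $d_l$, $l\in A^\pm$. By (11), $\kappa(t)$ is at most the largest of the numbers $|\omega_t(y_l^\pm,v-v^\pm)|/(2\mu_l^\pm)$, where $l\in A^\pm\setminus P$ and $v$ is a vertex of $U$.

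For exact results, note that clusters take values in the subspace

$$\mathcal Y=\{y:d_i^{\mathsf T}y=0,\ i\in P\}.$$

Inside an arc its dimension is the number of active state constraints. At a junction it is one more than the number of state constraints in $A^-\cap A^+$. If $\dim\mathcal Y\le1$, no area can be enclosed and $\kappa(t)=0$.

Consider now an arc with exactly two active state constraints, numbered 1 and 2. Use the coordinates $\xi=(d_1^{\mathsf T}y,d_2^{\mathsf T}y)$ on $\mathcal Y$. A cluster becomes a closed curve in the quadrant $\xi\ge0$, starting at the origin. Its velocity lies in the convex polygon

$$K=\{(c_1(\hat x(t),v),c_2(\hat x(t),v)):v\in U,\ c_i(v)=0\text{ for } i\in P\},$$

and $0\in\operatorname{int}K$. In these coordinates $\omega_t=\sigma\det$, and we number the constraints so that $\sigma\ge0$. Then $L=\int(\lambda_1\xi_1+\lambda_2\xi_2)\,ds$, and $W$ is $\sigma$ times the signed area enclosed.

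Denote the supremum of $W/L$ in this planar problem by $\kappa_0(t)$. It equals $\kappa(t)$ inside the arc, and at the ends we compute it from the one-sided data. It is proportional to $\sigma$, and it is monotone and homogeneous in $K$ and in $(\lambda_1,\lambda_2)$. Hence it is continuous on the closed arc.

For $\sigma>0$ put $\zeta=(-\lambda_2,\lambda_1)/\sigma$, so that $L=\sigma\int\det(\xi,\zeta)\,ds$. Remove the open fourth quadrant from $K$. List the vertices of the remaining polygon anticlockwise as $v_0=0,v_1,\dots,v_r$. Thus $v_1$ lies on the positive first axis, and $v_r$ on the negative second axis. In the rest of this section $i$ is a vertex index modulo $r+1$. If $\zeta\in\operatorname{int}K$, define

$$Z_i=\frac{v_i-v_{i+1}}{\det(v_i-\zeta,\,v_{i+1}-\zeta)},\qquad \theta_i=\det(Z_{i-1},Z_i),\qquad \Delta=\sum_{i=0}^r\theta_i . \tag{19}$$

All denominators are positive. The number $\Delta$ is twice the signed area of the polar of this nonconvex polygon with respect to $\zeta$.

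**Theorem 2.** *Let exactly two state constraints be active on an arc. If $\sigma=0$ or $\zeta\notin\operatorname{int}K$, then $\kappa_0<1$. Otherwise $1-\kappa_0$ has the same sign as $\Delta$.*

**Proof.** The case $\sigma=0$ is trivial. We first show that $\Delta=0$ implies $\kappa_0=1$. From (19),

$$\det(Z_i,v_i-\zeta)=\det(Z_i,v_{i+1}-\zeta)=1,\qquad Z_i-Z_{i-1}=\theta_i(v_i-\zeta). \tag{20}$$

The vertices $v_1,\dots,v_r$ are convex, so $\theta_1,\dots,\theta_r>0$. Put $H_0=0$ and $H_i=H_{i-1}+\theta_iv_i$ for $1\le i\le r$. Summing the last identity in (20) gives $H_r=\Delta\zeta=0$. The directions of $v_1,\dots,v_r$ turn monotonically from the angle $0$ to $3\pi/2$. Hence the $H_i$ are the vertices of a convex polygon in the quadrant, with two sides on the axes. Its boundary, traversed with the velocities $v_i$, is a cluster.

The rays through $H_1,\dots,H_{r-1}$ divide the quadrant into sectors. Let $Z$ be the continuous vector field, linear on each sector, with $Z(H_i)=Z_i$ for $1\le i\le r-1$. Induction based on (20) gives $\det(H_i,\zeta)=1+\det(Z_i,\zeta)$. For $1\le i\le r-1$ the segment $[v_i,v_{i+1}]$ lies on the boundary of $K$, so $\det(Z_i,v-\zeta)\le1$ on $K$. By linearity on the sectors,

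$$\det(Z(\xi),v)\le\det(\xi,\zeta)\qquad(\xi\ge0,\ v\in K), \tag{21}$$

with equality for $\xi\in[H_{i-1},H_i]$ and $v=v_i$.

On the sector between $H_{i-1}$ and $H_i$, the linear map $Z$ thus satisfies $\det(Z\xi,v_i)=\det(\xi,\zeta)$. By (20) it also satisfies $Zv_i=v_i-\zeta$. Therefore

$$\operatorname{tr}Z\cdot\det(\xi,v_i)=\det(Z\xi,v_i)+\det(\xi,Zv_i)=\det(\xi,v_i).$$

So $\operatorname{div}Z=1$, and the form $\det(Z(\xi)-\xi/2,d\xi)$ is the differential of a $C^1$ function on the quadrant. The signed area of every cluster is therefore $\int\det(Z(\xi),\dot\xi)\,ds$. By (21), $W\le L$, with equality for the polygon constructed above. Hence $\kappa_0=1$.

Now vary $\sigma$, keeping $K,\lambda_1,\lambda_2$ fixed. We have $\zeta\in\operatorname{int}K$ exactly for $\sigma$ in some interval $]\sigma_0,\infty[$. There $\Delta$ is continuous. It has at most one zero, because $\kappa_0$ is proportional to $\sigma$.

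Note that $\theta_0=-\sigma^2/(\lambda_1\lambda_2)$. As $\sigma\downarrow\sigma_0$, a denominator in (19) with $1\le i\le r-1$ tends to zero, and $\Delta\to+\infty$. As $\sigma\to\infty$, the terms $\theta_1,\dots,\theta_r$ are $O(\sigma)$, and $\Delta\to-\infty$. Thus $\Delta$ changes sign at exactly one point $\sigma^*>\sigma_0$, and $\kappa_0=\sigma/\sigma^*$. □

For instance, let $K=[-1,1]^2$, $g_1=\lambda_1/\sigma<1$ and $g_2=\lambda_2/\sigma<1$. Then (19) gives

$$\Delta=\frac{g_1+g_2+3g_1g_2-1}{g_1g_2(1-g_1^2)(1-g_2^2)} .$$

For this square, $\kappa_0<1$ is therefore equivalent to

$$\sigma^2<(\lambda_1+\lambda_2)\sigma+3\lambda_1\lambda_2 . \tag{22}$$

## 7. Example 1

This example shows that the usual tests can accept a nonoptimal control. Let $\sigma>0$, $U=[-1,1]^2$ and

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1+x_2-\sigma x_1u_2,\qquad x(0)=0 .$$

We minimize $Q=x_1(T)+x_2(T)+x_3(T)$ subject to $x_1\ge0$, $x_2\ge0$.

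The control $\hat u=0$ is a strict extremal with $N=0$, $\psi=(0,0,1)$ and $\lambda_j=\gamma_j=1$. Its critical cone is $\{0\}$, so second-order conditions on that cone hold vacuously. It is even a strict minimizer among the admissible controls with $\|u\|_\infty<1/\sigma$.

By (22), $\kappa=\sigma/3$. Hence $\hat u$ is strongly locally optimal for $\sigma<3$, and it is not for $\sigma>3$. The proof of Theorem 2 supplies the best cluster. It consists of five adjacent spikes with the values

$$(1,0),\quad(1,1),\quad(-1,1),\quad(-1,-1),\quad(0,-1)$$

and the widths $2\varepsilon,\varepsilon,2\varepsilon,\varepsilon,2\varepsilon$. Its cost is $(18-6\sigma)\varepsilon^2$.

## 8. The Cases of One Constraint and of Two Inputs

In these cases the junctions need no separate test.

**Lemma 6.** *Let exactly one state constraint $j$ belong to both bases at a junction $t_k$.*

(i) *If $\alpha_k,\beta_k\in I$, then $\kappa(t_k)<1$.*

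(ii) *If exactly one of $\alpha_k,\beta_k$ is in $J$, and $\kappa_0(t_k)<1$ for the adjacent arc with two active constraints, then $\kappa(t_k)<1$.*

**Proof.** Write $\alpha=\alpha_k$, $\beta=\beta_k$, $\lambda^\pm=\lambda_j(t_k\pm)$ and $\bar v=v^+-v^-$. The space $\mathcal Y$ is a plane, and $\bar v$ spans the kernel of $d_j^{\mathsf T}$ in it. For $Y\in\mathcal Y$ put

$$\xi_0=d_j^{\mathsf T}Y,\qquad Y_\alpha=\frac{d_\alpha^{\mathsf T}Y}{d_\alpha^{\mathsf T}\bar v},\qquad Y_\beta=\frac{d_\beta^{\mathsf T}Y}{d_\beta^{\mathsf T}\bar v}.$$

Then $Y_\alpha-Y_\beta=\chi\xi_0$ with a constant $\chi$. On $\mathcal Y$,

$$\Lambda(t_k-)^{\mathsf T}Y=\lambda^-\xi_0+\mu Y_\alpha,\qquad \Lambda(t_k+)^{\mathsf T}Y=\lambda^+\xi_0+\mu'Y_\beta,\qquad \mu,\mu'>0 .$$

By (7), the second form minus the first equals $\omega(\bar v,Y)$. Taking $Y=\bar v$ gives $\mu=\mu'$. Hence $\omega(\bar v,Y)=(\lambda^+-\lambda^--\mu\chi)\xi_0$, and for every cluster

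$$W=-(\lambda^+-\lambda^--\mu\chi)\int\xi_0\,dY_\alpha .$$

In particular $|W|\le C\int\xi_0\,ds$. It thus suffices to prove

$$\int\xi_0\,ds\le C(L-W), \tag{23}$$

since (23) gives $L\le C(L-W)$, that is, $\kappa(t_k)<1$.

Put $\xi_\alpha=\max(s,0)+Y_\alpha$ and $\xi_\beta=\max(-s,0)+Y_\beta$. By (10), $\xi_0,\xi_\alpha,\xi_\beta\ge0$. Moreover $\xi_\alpha$ is nondecreasing if $\alpha\in I$, and $\xi_\beta$ is nonincreasing if $\beta\in I$. Substitution and integration by parts give

$$L-W=\int(\lambda^+\xi_0+\mu\xi_\beta)\,d\xi_\alpha-\lambda^-\int\xi_0\,d\xi_\beta,\qquad ds=d\xi_\alpha-d\xi_\beta-\chi\,d\xi_0 . \tag{24}$$

Hence $\int\xi_0\,ds=\int\xi_0\,d\xi_\alpha-\int\xi_0\,d\xi_\beta$. In case (i) we have $d\xi_\alpha\ge0\ge d\xi_\beta$, and (23) follows.

In case (ii) let $\alpha\in I$, $\beta\in J$. By approximation we may assume that $Y$ is piecewise linear, with support in $[-R,R]$. The polygonal path $(\xi_0,\xi_\beta)$ runs in the quadrant from $(0,R)$ to $(0,0)$. By erasing loops, decompose it into a simple path with the same ends and finitely many closed paths, possibly constant ones. By (24), the integrands on both sides of (23) depend only on the position and velocity of this path. So it is enough to check (23) on each part.

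On the simple path, $-\int\xi_0\,d\xi_\beta$ is the area between the path and the axis $\xi_0=0$, and is nonnegative. Since also $d\xi_\alpha\ge0$, (23) follows as in case (i). On a closed path, the expression for $L-W$ in (24) becomes

$$\oint(\lambda^+\xi_0+\mu\xi_\beta)\,ds+(\lambda^+-\lambda^--\mu\chi)\oint\xi_0\,d\xi_\beta .$$

This is $L-W$ for the planar problem of Section 6 with the data at $t_k+$. A closed path, traversed many times and joined to the origin, is a cluster of that problem. The expression is therefore at least $(1-\kappa_0(t_k))\lambda^+\oint\xi_0\,ds$, which proves (23).

Since $\int\xi_\beta\,d\xi_\alpha=-\int\xi_\alpha\,d\xi_\beta$, reversing $s$ exchanges the roles of $\alpha$ and $\beta$ in (24). This covers the case $\alpha\in J$, $\beta\in I$. □

**Theorem 3.** *Let $\hat u$ be a verifiable strict extremal.*

(i) *Suppose that the columns of $B$ commute, or that at most one state constraint is active at each time. Then $\hat u$ is strongly locally optimal if and only if $\hat\tau$ is a local minimizer of the induced problem.*

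(ii) *Suppose that $m=2$ and at most two state constraints are active at each time. The same equivalence holds if the test of Theorem 2 gives $\kappa_0<1$ at every point of every closed arc with two active constraints. If it gives $\kappa_0>1$ at one such point, then $\hat u$ is not locally optimal.*

**Proof.** Commuting columns give $\omega=0$ and $\kappa=0$. In the other cases, $\kappa(t)$ equals $0$ or $\kappa_0(t)$ inside each arc, and $\kappa_0$ is continuous on the closed arc. At each of the finitely many junctions, either $\dim\mathcal Y=1$ or the configuration is one of those in Lemma 6. The assertions now follow from Theorem 1. □

## 9. Example 2: a Nonoptimal Junction

With three inputs, optimality can fail at a single instant. Let $U=[-1,1]^3$, $T=2$, $x(0)=0$ and

$$\dot x_1=u_1+0.9u_3,\quad \dot x_2=u_2+0.9u_3,\quad \dot x_3=x_1+x_2-4x_1(u_2+0.9u_3)+\tfrac14(x_4-1)u_3,\quad \dot x_4=1 .$$

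The cost and the state constraints are those of Example 1. Let $\hat u=(-0.9,-0.9,1)$ for $t<1$, and $\hat u=(0.9,0.9,-1)$ for $t\ge1$. This is a strict extremal with $\lambda_j=\gamma_j=1$ and $\varphi=(0,0,(t-1)/4)$.

The induced cost $\frac14((\tau-1)^2-1)$ has a nondegenerate minimum at $\tau=1$. On the two arcs, $K$ is $[-0.1,1.9]^2$ and $[-1.9,0.1]^2$, respectively. The point $\zeta=(-\frac14,\frac14)$ lies in neither square, so $\kappa_0<1$ on both closed arcs.

Now put $u_3=0$ on $[1-4\varepsilon,1+4\varepsilon]$, and let $(u_1,u_2)$ run through the five spikes of Example 1 there. The control remains admissible, and the cost changes by $(18-24+4)\varepsilon^2=-2\varepsilon^2$. The corresponding cluster has $L=22$ and $W=24$, so $\kappa(1)\ge12/11$. Thus the junctions cannot be omitted from the definition of $\kappa$.

## 10. Connections with Some Classical Results

Conditions (6) are the direct adjoining form of the minimum principle [10]. For one input and one constraint, $\lambda_j$ is the derivative of the function $p$ whose monotonicity is obtained in [1] from two spikes. Theorem 3(i) is thus a converse to the control-affine results of [1], for boundary controls interior to $U$. When the minimum principle holds strictly, nothing but the switching times remains to be checked.

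The closest sufficiency theorems are [3,4] for bang-bang controls and [5–9,11] for state constraints. Schättler [6] constructs local fields of extremals. Chittaro and Poggiolini [8,11] use Hamiltonian methods for extremals with one boundary arc. Aronna, Bonnans and Goh [7] treat one input and one constraint through a transformed second variation. In [9] this method is applied to a parabolic equation with several commuting controls. No area term arises with one input or with commuting inputs.

Theorem 1 allows noncommuting inputs and simultaneously active constraints, and locates the threshold at which the reduction to switching times fails. It uses no coercivity of a Hessian, so it also covers degenerate and nonisolated minima of the induced problem. On the other hand, singular arcs are allowed in [7,9,11] and minimum-time problems in [8]. These are not treated here, nor are tangential or simultaneous junctions.

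Several tools are borrowed. Lemma 1 is a finite-increment form of Goh's transformation [12]. Closed curves traced by the integral of a control variation are the classical source of bracket conditions; see [13] for a recent account without state constraints. Inequalities over closed curves which depend on the whole control set occur in the work of Milyutin and Dmitruk on singular extremals [14]. The description of an extremal by adjacent bases is modelled on continuous linear programming [15]. The polar polygon of Theorem 2 is related to Busemann's solution of the isoperimetric problem in a Minkowski plane [16].

Finally, Goh's condition requires $\omega_t$ to vanish on the directions in which an optimal control is free to vary. On an arc with two active state constraints the bracket need not vanish. It is bounded instead by the multipliers, and Theorem 2 gives the exact bound.
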